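# Learning from Similar Games: Slowly Narrowing Gaussian Similarity Selects the Potential Maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fictitious play when the game changes from period to period. The payoffs of a finite weighted potential game receive public, additive, i.i.d. perturbations, which have a smooth, positive density with a tail bound and are rich enough to make any potential maximizer dominant. Players respond myopically to past play, weighted by a common Gaussian measure of similarity to the current game. (With three or more players, they combine their forecasts of the several rivals in a specified way.) If the similarity narrows slowly, for instance with bandwidth $(\log t)^{-\alpha}$ and $0<\alpha\le 1/2$, then almost surely, from any initial history, the probability that they play the global maximizer of the current game's potential tends to one. Neither strategic complementarity nor experimentation is needed. For $\alpha>1$, any strict equilibrium can persist. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

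## 1. INTRODUCTION

Learning explains equilibrium by appeal to experience with the game at hand. But people rarely meet exactly the same game twice, so their experience is with games that are only similar to it. Does the explanation survive? And if it does, which equilibrium is learned?

Fudenberg and Kreps (1993) list repetition of a single game among the three simplifications of their model. They do let payoffs fluctuate, following Harsanyi (1973), but each player's shock is private. The fluctuations therefore smooth her behavior and tell her nothing about her rivals. We keep their additive shocks and make them public. Each period now brings a new game of complete information, and a player forecasts her rivals' behavior from what they did in nearby games. As her data accumulate, she narrows the set of games that she regards as nearby.

In a single potential game, fictitious play approaches the set of Nash equilibria (Monderer and Shapley, 1996b), but it can lock on to any strict equilibrium, however poor. We show that learning across games can remove this dependence on history. Our results are for finite weighted potential games, a smooth and everywhere positive density of sufficiently rich shocks, and a Gaussian similarity that all players share.

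(1) If the bandwidth shrinks slowly, behavior converges almost surely, in measure over games, to the *global* maximizer of the potential (Theorem 3.1). Under the same assumptions, myopic players thus learn the efficient outcome in common-interest games and the risk-dominant equilibrium in $2\times2$ coordination games.

(2) If the bandwidth shrinks at the polynomial rates customary in nonparametric statistics, or even at the rate $(\log t)^{-\alpha}$ with $\alpha>1$, any strict equilibrium that is well established survives with high probability (Proposition 7.1).

Similarity-weighted forecasts come from Gilboa and Schmeidler (1995) and Billot *et al.* (2005). Li Calzi (1995) introduced similarity into fictitious play, and Mengel (2012) studies players who learn to group games into classes. The closest work is that of Steiner and Stewart (2008). They hold the similarity function fixed and describe long-run play by iterated dominance in an associated game of incomplete information. They show that contagion from dominance regions can give a unique outcome in coordination games. The idea that learning across games selects in this way is theirs.

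Their uniqueness argument relies on strategic complementarities, as do the global-games results of Carlsson and van Damme (1993) for $2\times2$ coordination games and of Frankel *et al.* (2003) for larger games. Potential games, which include all common-interest games and all congestion games, generally lack such an order structure. Our argument uses none. It uses instead the narrowing of the similarity over time.

The potential maximizer was proposed as a refinement by Monderer and Shapley (1996a). It has since been obtained from logit errors (Blume, 1993), from perfect foresight (Hofbauer and Sorger, 1999), and from robustness to incomplete information (Ui, 2001). Hofbauer (1999) studies selection by traveling fronts. One step of our proof shifts a spatial configuration and computes the change in its potential. That device is familiar from Pohozaev (1965) and from spatially coupled codes (Yedla *et al.*, 2014). To our knowledge, the selection theorem and the way in which the resulting remainder is eliminated are new.

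Section 2 gives the model, and Section 3 states the theorem and explains its proof. Sections 4 through 6 carry out the proof, and Section 7 treats rapid narrowing. The theorem is asymptotic and gives no bound on waiting times. The exponents $1/2<\alpha\le1$ are left open.

## 2. FORMULATION

### The Games

Players $i=1,\dots,I$, with $I\ge2$, have finite action sets $A^i$. At each date $t$ they all observe a *state* $\theta_t\in\mathbb R^d$. The states are i.i.d. with density $\rho$. In state $\theta$, player $i$'s payoff is
$$v^i(a)+e^i(a^i,\theta),$$
where $e^i(a^i,\cdot)$ is linear. Adding terms that do not depend on her own action would change nothing.

The underlying game $(v^1,\dots,v^I)$ is a *weighted potential game*: there are a function $v$ and weights $w_i>0$ such that $v^i-w_iv$ does not depend on $a^i$. We divide $i$'s payoffs by $w_i$ and rename the $e^i$, so that $w_i=1$. The game in state $\theta$ then has the potential
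$$P(a,\theta)=v(a)+\sum_i e^i(a^i,\theta).$$
Write $M(\theta)=\max_aP(a,\theta)$. We extend $v$ multilinearly, and $e^i(\cdot,\theta)$ linearly, to vectors of weights on actions. This defines $P$ for mixed profiles.

**Assumption 2.1.** (a) The density $\rho$ is strictly positive and $C^2$. It and its derivatives of order at most two are bounded in absolute value by a constant times $(1+|\theta|)^{-d-2}$.

(b) If $a$ maximizes $P(\cdot,\theta)$ on a set of states of positive measure, there is a direction $z_a\in\mathbb R^d$ such that $e^i(a^i,z_a)>e^i(b^i,z_a)$ for all $i$ and all $b^i\ne a^i$.

Part (b) supplies dominance regions. It holds automatically when $\theta$ lists one shock for each action of each player, as in Fudenberg and Kreps's augmented games.

Under (b), almost every state has a unique potential maximizer $a_*(\theta)$. For if $a$ and $b$ were both maximizers on a set of positive measure, the affine function $P(a,\cdot)-P(b,\cdot)$ would vanish identically, whereas it increases in the direction $z_a$. A unique maximizer is a strict Nash equilibrium.

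### Assessments

At the end of each period the action profile $a_t$ is observed. We call $(\theta_t,a_t)$ a *case*. Let $k_h$ be the normal density on $\mathbb R^d$ with mean zero and covariance $h^2$ times the identity. Fix a deterministic, nonincreasing sequence of *bandwidths* $h_t>0$.

With two players, the assessment $\mu^i_t(\theta)$ that is used at date $t+1$ is the frequency distribution of the rival's past actions, with case $s$ weighted by
$$\exp\left(-|\theta-\theta_s|^2/4h_t^2\right).$$

For general $I$, put
$$\hat Y^j_t(\omega)(a^j)=\frac1t\sum_{s\le t}k_{h_t}(\omega-\theta_s)\,1\{a^j_s=a^j\},\qquad 
\hat\eta^i_t(\cdot)(a^{-i})=k_{h_t}*\prod_{j\ne i}\hat Y^j_t(\cdot)(a^j),\tag{2.1}$$
where $*$ denotes convolution. The assessment $\mu^i_t(\theta)$ is $\hat\eta^i_t(\theta)$, normalized to have mass one. For $I=2$ this is the rule just given.

In words, the player consults one past case for each rival. She weights this combination of cases by $\exp(-S/2h_t^2)$, where $S$ is the sum of squared deviations of the $I$ states involved, including the current one, from their mean. If all states were identical, this would be fictitious play against the product of the rivals' empirical frequencies.

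### Behavior Rules

Let $\phi^i_t(\theta)$ be the mixed action that $i$ uses at date $t$ if the state is $\theta$. It depends measurably on $\theta$ and on the past cases, which we suppress. Players randomize independently.

**DEFINITION.** Behavior is *nearly myopic* if there are constants $\varepsilon_t\to0$ with $\sum_t\varepsilon_t/t<\infty$ such that, for all $t$ beyond some fixed date and all $i$ and $\theta$, $\phi^i_{t+1}(\theta)$ is within $\varepsilon_t$ of a best response to $\mu^i_t(\theta)$ in the game $\theta$.

Exact best responses qualify, with any tie-breaking rule. Behavior during the initial phase is unrestricted, so any convention may be in place when learning begins.

## 3. SELECTION OF THE POTENTIAL MAXIMIZER

**DEFINITION.** Let $\gamma_t=\log(h_t/h_{t+1})\ge0$. The similarity *narrows slowly* if
$$\sum_t t\gamma_t^2<\infty\qquad\text{and}\qquad\sum_t\min\{h_t^2/t,\ \gamma_t\}=\infty.\tag{3.1}$$

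The first condition excludes abrupt changes. The second implies $h_t\to0$, but leaves time for behavior to adjust. For $h_t=c(\log(t+1))^{-\alpha}$ we have $\gamma_t\sim\alpha/(t\log t)$, so both conditions hold when $0<\alpha\le1/2$.

**THEOREM 3.1.** *Suppose that the underlying game is a finite weighted potential game and that Assumption 2.1 holds. Suppose that assessments are given by (2.1), that the similarity narrows slowly, and that behavior is nearly myopic. Then, with probability one,*
$$\lim_{t\to\infty}\int\rho(\theta)\prod_i\phi^i_t(\theta)\big(a^i_*(\theta)\big)\,d\theta=1.$$

The integral is the probability, given the past, that the potential maximizer is played at date $t$. So it is intended behavior that converges, and not only empirical frequencies. Three special cases are worth recording, each under the hypotheses of the theorem.

- If every player receives $P(a,\theta)$, the players learn the efficient profile, however many inefficient strict equilibria there are.
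- A $2\times2$ game with two strict equilibria is a weighted potential game, and its potential maximizer is the risk-dominant equilibrium. That equilibrium is learned.
- Suppose that $v$ has a unique maximizer and that each action receives an independent $N(0,\sigma^2)$ public shock. The limiting probability that this maximizer is played tends to one as $\sigma\to0$. Arbitrarily small public shocks therefore select an equilibrium of the underlying game.

### The Intuition for the Proof

Think of each pair consisting of a player and a state as a separate agent. These agents play one large potential game, and the learning process is fictitious play in that game. Its potential $\Pi$ therefore rises until regret is small. This alone selects nothing.

Next, shift everyone's behavior slightly in the state space. When regret is small, the shift cannot pay. This yields an envelope formula: up to a remainder, the potential that is *realized* at $\theta$ changes with $\theta$ only through the direct effect of $\theta$ on payoffs. Move from $\theta$ in the direction $z_a$ until $a$ is dominant. Along the way the realized potential rises no faster than $P(a,\cdot)$, and at the end the two are equal. Hence the realized potential at $\theta$ is at least $P(a,\theta)$.

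The difficulty is the remainder. Without complementarities, behavior may oscillate on the scale of the bandwidth, and such oscillations add a matrix-valued term $W$ to the envelope formula. With Gaussian similarity, $W$ has two further properties:

- It is positive semidefinite up to small errors, by the players' second-order conditions.
- By the heat equation, the integral of its trace is the rate at which $\Pi$ rises as $\log h$ falls.

Since $\Pi$ is bounded and $\log h_t\to-\infty$, the remainder cannot stay away from zero.

## 4. THE POTENTIAL OF A PLAN

A *plan* $x$ assigns a mixed action $x^i(\theta)$, measurably, to each player in each state. Fix a plan and a bandwidth $h\le1$, write $k=k_h$, and define
$$y^j=k*x^j,\qquad Y^j=k*(\rho x^j),\qquad B^i=v(\cdot,Y^{-i}),$$
$$H^i=k*B^i,\qquad N=k*\big((k*\rho)^{I-1}\big),\qquad G^i(\theta)=H^i(\theta)+N(\theta)\,e^i(\cdot,\theta).$$
All of these except the scalar $N$ are vectors indexed by the relevant player's actions.

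Let $\eta^i(\cdot)(a^{-i})=k*\prod_{j\ne i}Y^j(\cdot)(a^j)$. This is the population counterpart of (2.1). It has total mass $N$, and
$$G^i(\theta)(a^i)=\sum_{a^{-i}}\eta^i(\theta)(a^{-i})\,\big[v(a)+e^i(a^i,\theta)\big].\tag{4.1}$$
Thus $G^i$ is $i$'s vector of unnormalized expected payoffs, up to a term that does not depend on her action.

Put $F^i=\max_{a^i}G^i(a^i)$. The *potential* and the *regret* of the plan are
$$\Pi_h(x)=\int v(Y)+\sum_i\int\rho N\,e^i(x^i(\theta),\theta),\qquad R=\sum_i\int\rho\,(F^i-x^i\cdot G^i)\ge0.$$
Integrals are over $\mathbb R^d$. Finally, with $\partial_l$ denoting differentiation in the $l$th coordinate of the state, define the symmetric matrix $W$ and the number $D$ by
$$W_{lm}=-h^2\sum_i x^i\cdot\partial_l\partial_mH^i,\qquad D=\int\rho\operatorname{tr}W.$$

From now on, constants $C$ and the symbol $O(\cdot)$ may depend on the game, on $\rho$, and on a test function. They never depend on $x$ or $h$. Assumption 2.1(a) gives the following bounds.

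(B1) $Y^j$ and $B^i$ are bounded. Hence the derivatives of $H^i$ of order $m$ are $O(h^{-m})$, and $W$ is bounded.

(B2) $N$ and its first two derivatives are bounded. Moreover, $N-\rho^{I-1}$ and its gradient are $O(h)$ uniformly.

(B3) $Y^j-\rho y^j$ is $O(h)$, both uniformly and in $L^1$.

(B4) $|G^i(\theta)|\le C(1+|\theta|)$. Hence $\Pi_h$ and $R$ are bounded.

The first lemma describes how the potential responds to learning and to narrowing.

**LEMMA 4.1.** *(a)* $\Pi_h(x)=\int\rho^I\,P(y(\theta),\theta)\,d\theta+O(h)$.

*(b) If $x$ is replaced by $x+\lambda(\tilde x-x)$, where $\tilde x$ is a plan and $\lambda\in[0,1]$, then $D$ changes by $O(\lambda)$ and $\Pi_h$ changes by*
$$\lambda\sum_i\int\rho\,(\tilde x^i-x^i)\cdot G^i+O(\lambda^2).$$

*(c) For $\gamma\ge0$, $\ \Pi_{he^{-\gamma}}(x)=\Pi_h(x)+\gamma D+O(\gamma h^2+\gamma^2)$.*

The second lemma gives approximate first- and second-order conditions. We write $C^2_c$ for the $C^2$ functions with compact support.

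**LEMMA 4.2.** *(a) If $\psi\in C^2_c$ is nonnegative, then for each $l$,*
$$\Big|\sum_i\int\big[\partial_l(\rho\psi)\,F^i+\rho\psi\;x^i\cdot\partial_lG^i\big]\Big|\le C\sqrt R/h.\tag{4.2}$$

*(b) If $\psi\in C_c^2$ is nonnegative, or if $\psi\equiv1$, then for each unit vector $z$,*
$$\int\rho\psi\;z\cdot Wz\ge-C(\sqrt R+h^2).$$
*In particular, $D\ge-C(\sqrt R+h^2)$.*

Both lemmas are proved in the Appendix.

## 5. NEARLY STATIONARY PLANS

A plan that gains little from further learning, and little from further narrowing, is close to the global optimum.

**PROPOSITION 5.1.** *Under Assumption 2.1, let $(x_n,h_n)$ be plans and bandwidths with $h_n\to0$, $R_n/h_n^2\to0$, and $\limsup_n D_n\le0$. Then*
$$\Pi_{h_n}(x_n)\to\int\rho^IM.$$

*Proof.* It suffices to show that every subsequence has a further subsequence with this limit. We may therefore assume that
$$x_n\to\bar x,\qquad v(y_n)\to\nu,\qquad W_n\to\bar W$$
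weak* in $L^\infty$. Then $y_n\to\bar x$ as well. Put
$$V(\theta)=\nu(\theta)+\sum_ie^i(\bar x^i(\theta),\theta).$$
Since $P(y_n(\theta),\theta)\le M(\theta)$, we have $V\le M$ almost everywhere. By Lemma 4.1(a), $\Pi_{h_n}(x_n)\to\int\rho^IV$. It remains to prove that $V\ge M$.

*Step 1: $\bar W=0$.* By Lemma 4.2(b), $\bar W$ is positive semidefinite almost everywhere. Also, $\int\rho\operatorname{tr}\bar W=\lim D_n\le0$. Since $\rho>0$, it follows that $\bar W=0$ almost everywhere.

*Step 2: the envelope formula.* Fix a nonnegative $\psi\in C_c^2$, and drop the index $n$. We first evaluate
$$J=\sum_i\int\rho\psi\;x^i\cdot\partial_lH^i=\sum_i\iint\psi(\theta)\,\partial_lk(\theta-\omega)\,\rho(\theta)\,x^i(\theta)\cdot B^i(\omega)\,d\omega\,d\theta.$$
Substitute
$$\psi(\theta)=\psi(\omega)+(\theta-\omega)\cdot\nabla\psi(\theta)+O(|\theta-\omega|^2).$$
The last term contributes $O(h)$, because $\int|z|^2|\partial_lk(z)|\,dz=O(h)$.

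Since $\partial_lk$ is odd, the first term contributes
$$-\int\psi\sum_i\partial_lY^i\cdot B^i=-\int\psi\,\partial_l[v(Y)]=\int\partial_l\psi\;v(Y).$$
For the middle term we use the Gaussian identity
$$z_m\,\partial_lk(z)=-\delta_{lm}k(z)-h^2\partial_l\partial_mk(z).$$
Altogether,
$$J=\int\partial_l\psi\;v(Y)-\sum_i\int\rho\,\partial_l\psi\;x^i\cdot H^i+\sum_m\int\rho\,\partial_m\psi\;W_{lm}+O(h).\tag{5.1}$$

Now return to (4.2). Because $\rho$ is bounded away from zero on the support of $\psi$, we may replace $F^i$ there by $x^i\cdot G^i$, with an error $O(R)$. Write
$$E(\theta)=\sum_ie^i(x^i(\theta),\theta),\qquad E_l(\theta)=\sum_ie^i(x^i(\theta),\mathbf 1_l),$$
where $\mathbf 1_l$ is the $l$th unit vector. Expand $G^i=H^i+Ne^i$ and use (5.1). Since $\sqrt R/h\to0$, we obtain
$$\sum_i\int\psi\,\partial_l\rho\;x^i\cdot H^i+\int\partial_l\psi\;v(Y)+\sum_m\int\rho\,\partial_m\psi\;W_{lm}+\int\partial_l(\rho\psi N)\,E+\int\rho\psi N E_l\ \to\ 0.\tag{5.2}$$

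For any bounded Lipschitz function $g$,
$$\int g\rho\;x^i\cdot H^i=\iint g(\theta)k(\theta-\omega)\rho(\theta)\,x^i(\theta)\cdot B^i(\omega)\,d\omega\,d\theta=\int g\,v(Y)+O(h).$$
Take $g=\psi\,\partial_l\rho/\rho$. By (B3), the first two terms of (5.2) then converge to
$$\int\nu\,\big(I\rho^{I-1}\psi\,\partial_l\rho+\rho^I\partial_l\psi\big)=\int\nu\,\partial_l(\rho^I\psi).$$
The third term tends to zero by Step 1. The limits of the last two follow from (B2). Hence
$$\int V\,\partial_l(\rho^I\psi)+\int\rho^I\psi\sum_ie^i(\bar x^i(\theta),\mathbf 1_l)=0.$$

By linearity this holds for every $\psi\in C_c^2$, and $\rho^I\psi$ then ranges over all of $C_c^2$. So $V$ has bounded distributional derivatives, and we may take it to be Lipschitz. Its derivative in any direction $z$ is
$$\partial_zV(\theta)=\sum_ie^i(\bar x^i(\theta),z)\qquad\text{almost everywhere}.\tag{5.3}$$

*Step 3: comparison with a dominance region.* Let $a$ and $z=z_a$ be as in Assumption 2.1(b). By (5.3),
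$$\partial_zV\le\sum_ie^i(a^i,z)=\partial_zP(a,\cdot).$$
Thus the continuous function $V-P(a,\cdot)$ is nonincreasing in the direction $z$.

Let $O_a$ be the open set of states in which $a^i$ is strictly dominant for every $i$. On a compact subset of $O_a$, (4.1) and (B2) show that $G^i(a^i)$ exceeds every other component of $G^i$ by a margin that is bounded away from zero for large $n$. Since $R_n\to0$, we have $x_n\to a$ in $L^1_{\rm loc}(O_a)$. The same is then true of $y_n$, and so $V=P(a,\cdot)$ on $O_a$.

For every $\theta$, the state $\theta+sz$ belongs to $O_a$ when $s$ is large. Therefore
$$V(\theta)-P(a,\theta)\ge V(\theta+sz)-P(a,\theta+sz)=0.$$
For almost every $\theta$ we may take $a=a_*(\theta)$, which gives $V\ge M$. ∎

## 6. CONVERGENCE

We apply the preceding results to the average of past intended behavior,
$$x_t=\frac1t\sum_{s\le t}\phi_s.$$
A subscript $t$ on an object from Section 4 means that it is evaluated at $(x_t,h_t)$. We ignore the finitely many dates at which $h_t>1$ or behavior is unrestricted. The sampling error in the assessments is measured by
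$$\xi_t=\sum_i\int\rho(\theta)(1+|\theta|)\,\|\hat\eta^i_t(\theta)-\eta^i_t(\theta)\|_1\,d\theta.$$

**LEMMA 6.1.** *Under Assumption 2.1 and (3.1), with probability one, $\xi_t\to0$ and $\sum_t\xi_t/t<\infty$.*

The proof is in the Appendix.

*Proof of Theorem 3.1.* Fix a history on which the conclusions of Lemma 6.1 hold. By near myopia, (4.1), and (B2),
$$\delta_t:=\sum_i\int\rho\,(F^i_t-\phi^i_{t+1}\cdot G^i_t)\le C\big(\xi_t+\varepsilon_t(1+\xi_t)\big).$$
Hence $\sum_t\delta_t/t<\infty$.

Write $\Pi_t=\Pi_{h_t}(x_t)$, and note that $x_{t+1}=x_t+(\phi_{t+1}-x_t)/(t+1)$. Change first the plan and then the bandwidth. Parts (b) and (c) of Lemma 4.1 give
$$\Pi_{t+1}-\Pi_t\ge\frac{R_t-\delta_t}{t+1}+\gamma_tD_t-C\Big(\frac1{t^2}+\frac{\gamma_t}t+\gamma_th_t^2+\gamma_t^2\Big).\tag{6.1}$$
The terms in parentheses are summable. For $\gamma_t/t$ and $\gamma_t^2$ this follows from $\sum t\gamma_t^2<\infty$. For $\gamma_th_t^2$ it follows because $\gamma_t$ is bounded, so that $\gamma_th_t^2\le C(h_t^2-h_{t+1}^2)$.

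Let $D_t^+=\max\{D_t,0\}$. Lemma 4.2(b) gives $D_t\ge D_t^+-C(\sqrt{R_t}+h_t^2)$. Moreover,
$$C\gamma_t\sqrt{R_t}\le\frac{R_t}{2(t+1)}+\frac{C^2}2(t+1)\gamma_t^2.$$
Thus (6.1) becomes
$$\Pi_{t+1}-\Pi_t\ge\frac{R_t}{2(t+1)}+\gamma_tD_t^+-\sigma_t,$$
where $\sigma_t\ge0$ and $\sum\sigma_t<\infty$. Since $\Pi_t$ is bounded, it converges, and $\sum_t(R_t/t+\gamma_tD_t^+)<\infty$. In particular,
$$\sum_t\min\{h_t^2/t,\gamma_t\}\,\big(R_t/h_t^2+D_t^+\big)<\infty.$$

By (3.1), $R_t/h_t^2+D_t^+\to0$ along a subsequence. Proposition 5.1 shows that $\Pi_t\to\int\rho^IM$ along that subsequence. Because $\Pi_t$ converges, this is its limit along the whole sequence. By Lemma 4.1(a),
$$\int\rho^I\big[M(\theta)-P(y_t(\theta),\theta)\big]\,d\theta\to0.\tag{6.2}$$

It remains to pass from averages to behavior. Let $\Delta(\theta)$ be the gap between the best and second-best values of $P(\cdot,\theta)$, which is positive almost everywhere. The bracket in (6.2) is at least
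$$\Delta(\theta)\Big[1-\prod_iy^i_t(\theta)\big(a^i_*(\theta)\big)\Big].$$
So $y_t\to a_*$ locally in measure and, being bounded, in $L^1_{\rm loc}$. By (B3), $\eta^i_t$ converges in $L^1_{\rm loc}$ to $\rho^{I-1}$ times the point mass at $a_*^{-i}$. Since $\xi_t\to0$, so does $\hat\eta^i_t$.

Hence $\mu^i_t(\theta)$ converges in $\rho$-measure to the point mass at $a_*^{-i}(\theta)$. Finally, $a_*(\theta)$ is a strict equilibrium for almost every $\theta$, and $\varepsilon_t\to0$. Therefore $\phi^i_{t+1}(\theta)(a^i_*(\theta))\to1$ in $\rho$-measure for each $i$. ∎

## 7. SIMILARITY THAT NARROWS QUICKLY

Displacing an entrenched convention at date $t$ takes on the order of $t$ new cases, and their influence extends over a distance on the order of $h_t$. This suggests that the boundary of a convention can travel a total distance of only about $\sum_th_t/t$. When that sum is finite, history continues to matter.

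**PROPOSITION 7.1.** *Suppose that Assumption 2.1(a) holds and that assessments are given by (2.1). Suppose that $\sum_th_t/t<\infty$ and that, for some $\beta<1/d$, $h_t\ge t^{-\beta}$ for all large $t$. Let $a$ be a strict equilibrium in state $\theta_0$.*

*Then there is an $r>0$ such that, for every $\varepsilon>0$ and all sufficiently large $T$, the following holds. If $a$ is played at dates $t\le T$ whenever $|\theta_t-\theta_0|\le2r$, and players choose exact best responses after $T$, then with probability at least $1-\varepsilon$,*
$$\phi_t(\theta)=a\qquad\text{for all }t>T\text{ and all }|\theta-\theta_0|\le r.$$

The proof is in the Appendix. The proposition covers the usual statistical choice $h_t=t^{-1/(d+4)}$, and it covers $h_t=(\log t)^{-\alpha}$ for $\alpha>1$. If $a$ does not maximize the potential at $\theta_0$, the conclusion of Theorem 3.1 then fails with high probability. Selection thus requires players to keep drawing on a much wider class of games than a statistician facing a fixed opponent would choose.

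### What Remains Open

We have not closed the gap between $\alpha\le1/2$ and $\alpha>1$. Nor have we shown convergence at each individual state, as opposed to convergence in measure.

The proof also uses three features of the model in an essential way. Additive shocks and a common similarity, with the combination rule (2.1) when $I>2$, give the exact potential $\Pi$. The Gaussian form makes the same matrix $W$ appear in Lemma 4.1(c), in Lemma 4.2(b), and in (5.1). And the narrowing of the similarity is what eliminates $W$. We do not know how far any of these can be relaxed.

## APPENDIX: PROOFS OMITTED IN THE TEXT

*Proof of Lemma 4.1.* (a) By (B3), $\int v(Y)=\int\rho^Iv(y)+O(h)$. By (B2), we may replace $\rho N$ by $\rho^I$ in the other terms of $\Pi_h$, with an error $O(h)$. We may then replace $x^i$ by $k*x^i$, again with an error $O(h)$, because $k$ is even and each function $\rho^Ie^i(a^i,\cdot)$ has an integrable gradient.

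(b) Along the segment, $\Pi_h$ and $D$ are polynomials in $\lambda$ of degree at most $I$. They are uniformly bounded on $[0,1]$, so their coefficients are uniformly bounded. The linear coefficient of $\int v(Y)$ is
$$\sum_i\int\big[k*(\rho(\tilde x^i-x^i))\big]\cdot B^i=\sum_i\int\rho\,(\tilde x^i-x^i)\cdot H^i.$$
The remaining terms of $\Pi_h$ are linear in the plan and supply the part $Ne^i$ of $G^i$.

(c) Let $\mathcal D=h\,\partial/\partial h$, and let $\nabla^2$ denote the Laplacian. The heat equation gives $\mathcal Dk=h^2\nabla^2k$. Therefore
$$\mathcal D\int v(Y)=\sum_i\int\big[h^2\nabla^2k*(\rho x^i)\big]\cdot B^i=\sum_i\int\rho\;x^i\cdot h^2\nabla^2H^i=-D.$$
Similarly,
$$\mathcal DN=h^2\,k*\Big[\nabla^2\big((k*\rho)^{I-1}\big)+(I-1)(k*\rho)^{I-2}\,k*\nabla^2\rho\Big]=O(h^2)$$
uniformly. Hence $\mathcal D\Pi_h=-D+O(h^2)$.

The $L^1$ norms of $k$, $\mathcal Dk$, and $\mathcal D^2k$ do not depend on $h$. Since $\rho$ is bounded and has a finite first moment, it follows that $\mathcal D^2\Pi_h=O(1)$. Taylor's theorem in $\log h$ completes the proof. ∎

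*Proof of Lemma 4.2.* Put $\chi=\rho\psi\ge0$. For every displacement $u\in\mathbb R^d$,
$$F^i(\theta+u)\ge x^i(\theta)\cdot G^i(\theta+u).$$
Multiply by $\chi(\theta)$, integrate, and sum over $i$. Using the definition of $R$, we obtain
$$\sum_i\int[\chi(\theta-u)-\chi(\theta)]\,F^i(\theta)\,d\theta\ \ge\ \sum_i\int\chi\;x^i\cdot[G^i(\theta+u)-G^i(\theta)]\,d\theta-\|\psi\|_\infty R.\tag{A.1}$$
The displacements used below are bounded, since $R$ and $h$ are.

(a) Let $\Lambda$ be the expression inside the absolute value in (4.2), and take $u=s\mathbf 1_l$. On compact sets the second derivatives of $G^i$ are $O(h^{-2})$. Taylor expansion of both sides of (A.1) gives
$$s\Lambda\le C(s^2/h^2+R)$$
for either sign of $s$. Take $s=\pm h\sqrt R$, or let $s\to0$ if $R=0$.

(b) Add the inequalities (A.1) for $u=shz$ and $u=-shz$. The left side is $O(s^2h^2)$. When $\psi\equiv1$, this uses (B4) and the decay of the second derivatives of $\rho$.

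On the right side, the terms involving $Ne^i$ are $O(s^2h^2)$ by (B2). By (B1),
$$H^i(\theta+shz)+H^i(\theta-shz)-2H^i(\theta)=s^2h^2\partial_z^2H^i(\theta)+O(s^4).$$
Consequently,
$$-s^2\int\chi\;z\cdot Wz\le C(s^2h^2+s^4+R).$$
Take $s=R^{1/4}$, or let $s\to0$ if $R=0$. Summing over coordinate directions with $\psi\equiv1$ gives the bound on $D$. ∎

*Proof of Lemma 6.1.* By (3.1) and the Cauchy–Schwarz inequality,
$$\log(h_1/h_t)=\sum_{s<t}\gamma_s=O(\sqrt{\log t}).$$
So $1/h_t$ grows more slowly than every positive power of $t$.

Fix $t$, $\omega$, $j$, and $a^j$. Given the cases before date $s$, the conditional mean of $k_{h_t}(\omega-\theta_s)1\{a^j_s=a^j\}$ is $[k_{h_t}*(\rho\phi^j_s)](\omega)(a^j)$. Thus $\hat Y^j_t(\omega)(a^j)-Y^j_t(\omega)(a^j)$ is an average of $t$ martingale differences, each bounded by $Ch_t^{-d}$. By Azuma's inequality, its $L^4$ norm is at most $Ch_t^{-d}t^{-1/2}$.

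Each factor in the products defining $\hat\eta^i_t$ and $\eta^i_t$ is at most $Ch_t^{-d}$. Replacing the factors one at a time and applying Minkowski's inequality gives
$$(\mathbf E\,\xi_t^4)^{1/4}\le Ch_t^{-d(I-1)}t^{-1/2}=O(t^{-1/3}).$$
Hence $\sum_t\mathbf E\,\xi_t^4$ and $\sum_t\mathbf E\,\xi_t/t$ are both finite, and the two claims follow. ∎

*Proof of Proposition 7.1.* Let $B(r)$ be the closed ball of radius $r$ about $\theta_0$. Choose $r\in(0,1/4)$ and $\kappa>0$ so that, in every state in $B(2r)$, each $a^i$ is the unique best response to any assessment that gives $a^{-i}$ probability at least $1-\kappa$. We will choose $\lambda\in(0,1/2)$ and $L>0$ below. The constants $c$ and $C$ do not depend on them. The hypotheses imply that $h_t\to0$.

At date $t$, write $h=h_t$ and partition $\mathbb R^d$ into cubes of side $h$. We claim that almost surely, for all large $t$:

(i) Every cube contains at most $Cth^d$ of the first $t$ states, and at most $C\lambda th^d$ of the last $\lceil\lambda t\rceil$ of them.

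(ii) Every cube that meets $B(1)$ contains at least $cth^d$ of the first $t$ states.

For (i), consider $n$ draws. The probabilities $p_Q$ of the cubes sum to one and are at most $\|\rho\|_\infty h^d$. With $m=\lceil2e\|\rho\|_\infty nh^d\rceil$, the probability that some cube receives at least $m$ draws is at most
$$\sum_Q(enp_Q/m)^m\le en\,2^{1-m}.$$
For (ii), apply Chernoff's bound to each of the $O(h^{-d})$ cubes concerned. Since $th^d\ge t^{1-\beta d}$, the failure probabilities are summable, which proves the claim.

Suppose that (i) and (ii) hold at $t$. Then the function $\hat\rho=t^{-1}\sum_{s\le t}k_h(\cdot-\theta_s)$ is at most $C$ everywhere and at least $c$ on $B(1)$. For $\theta\in B(2r)$, the total mass of $\hat\eta^i_t(\theta)$, which is $(k_h*\hat\rho^{\,I-1})(\theta)$, is therefore at least $c$.

Call a case *deviant* if $a_s\ne a$, and let $\hat\rho_{\rm dev}$ be the part of $\hat\rho$ that comes from deviant cases. Then
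$$\hat\rho^{\,I-1}-\prod_{j\ne i}\hat Y_t^j(a^j)\le(I-1)\,\hat\rho^{\,I-2}\,\hat\rho_{\rm dev}.$$
It follows that, for $\theta\in B(2r)$,
$$1-\mu^i_t(\theta)(a^{-i})\le\frac Ct\sum_{s\le t,\ s\text{ deviant}}k_{\sqrt2h}(\theta-\theta_s).\tag{A.2}$$
By (i), the last $\lceil\lambda t\rceil$ cases contribute at most $C\lambda$ to the right side. The cases at distance at least $Lh$ from $\theta$ contribute at most $Ce^{-L^2/8}$. Choose $\lambda$ and $L$ so that the sum of these two bounds is less than $\kappa$.

Define the decreasing sequence
$$r_t=r+\frac L\lambda\sum_{s\ge t}\frac{h_s}s.$$
Take $T$ so large that $r_T+Lh_T\le2r$ and that, with probability at least $1-\varepsilon$, (i) and (ii) hold for all $t\ge T$. On that event we show by induction that $\phi_{t+1}=a$ on $B(r_{t+1})$ for every $t\ge T$.

Let $\theta\in B(r_{t+1})$. A deviant case with $s\le T$ lies outside $B(2r)$, so its distance from $\theta$ is at least $Lh_t$. A deviant case with $T<s\le t-\lceil\lambda t\rceil$ lies outside $B(r_s)$ by the induction hypothesis, and
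$$r_s-r_{t+1}\ge\frac L\lambda\cdot\lambda t\cdot\frac{h_t}t=Lh_t.$$
Every deviant case is thus either among the last $\lceil\lambda t\rceil$ or at distance at least $Lh_t$ from $\theta$. By (A.2), each player's unique best response at $\theta$ is $a^i$. Since $r_t\ge r$ for all $t$, the proposition follows. ∎
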